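\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\gs}{\Gamma^\star}
\newcommand{\ns}{n^\star}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\ann}{ann}
\DeclareMathOperator{\Sp}{span}

\title{Transverse feedback linearization with partial information for multi-input systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
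Output feedback stabilization of an invariant submanifold leads to the
following question: can the transverse dynamics be written, locally,
as chains of integrators whose first states are functions of a
prescribed measurement? Nielsen answered it for single-input
control-affine systems, assuming that an involutive closure is
regular, and left the multi-input case open. We give necessary and
sufficient conditions for any number of inputs. They assume regularity
of the corresponding closures and a constant rank hypothesis along the
submanifold, which is void for one input. Without the constant rank
hypothesis we characterize the existence of solutions of every finite
differentiability class. For real analytic data this second criterion
is a sequence of rank tests on Taylor coefficients at one point.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the stabilization of a controlled invariant
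submanifold $\gs$ when only an output $y=h(x)$ is measured. Path
following, synchronization and output regulation all lead to problems
of this kind, usually with several inputs. A convenient starting point
is a virtual output that can be computed from $y$, has a vector
relative degree, and has $\gs$ as its zero dynamics manifold. The
motion transverse to $\gs$ is then described by chains of integrators
whose first states are measured. This is the structure exploited by
high-gain observer designs~\cite{AtaKha99},~\cite{TeePra95}. Finding
such an output is called the problem of local transverse feedback
linearization with partial information (LTFLPI).

Transverse feedback linearization was introduced for periodic orbits
by Banaszuk and Hauser~\cite{BanHau95}. When the whole state is
measured, Nielsen and Maggiore~\cite{NieMag08} characterized local
solvability for multi-input systems, and D'Souza and
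Nielsen~\cite{DSoNie} gave dual conditions and an algorithm. Both
works assume that certain involutive closures are regular, and neither
restricts the variables on which the virtual output depends.
Nielsen~\cite{Nie14} posed LTFLPI and solved it for one input, again
under a regularity assumption. He observed that the direct extension
of his conditions to several inputs is sufficient but not necessary,
and stated the multi-input problem as open. We know of no later
solution.

Two difficulties appear when the chains have different lengths. First,
the measurements serving a short chain must detect input directions
that the longer chains have not already used. The dimensions compared
in~\cite{Nie14} and~\cite{NieMag08} do not record this. Second, the
image of $\gs$ under the measurements available to a short chain may
be singular even though the problem is solvable.

\subsection{Contributions}

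1) Theorem~\ref{thm:main} gives necessary and sufficient conditions
for multi-input LTFLPI. It assumes that one involutive closure per
chain length is regular and that, except for the longest chains, its
sum with $T\gs$ has constant rank. For one input it is exactly the main
theorem of~\cite{Nie14}.
2) Theorem~\ref{thm:singular} drops the constant rank hypothesis and
characterizes solvability in every finite differentiability class.
For analytic data the criterion involves only Taylor coefficients at
the base point, and if $\gs$ is a curve it yields an analytic solution.
3) Section~\ref{sec:sharp} shows that the Taylor criterion fails if
analyticity or regularity of the closures is omitted, and that in
general it does not yield a $C^\infty$ solution.

The indices we use are those of~\cite{NieMag08}. Selecting outputs
from the longest chain to the shortest is classical,
see~\cite[Chapter~5]{Isi95} and~\cite{Mar86}. The second contribution
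relies on Fefferman's finiteness theorem~\cite{Fef05}. It is related to
the work of Bierstone, Milman and Paw{\l}ucki~\cite{BMP96} on composite
functions, where the gap between $C^\infty$ and all finite classes
already appears.

\section{Motivating example}
\label{sec:motivation}

Consider a unicycle whose turning rate and acceleration are controlled,
\begin{equation}
\dot x_1=x_4\cos x_3,\qquad \dot x_2=x_4\sin x_3,\qquad
\dot x_3=u_1,\qquad \dot x_4=u_2 .
\label{eq:unicycle}
\end{equation}
Counterclockwise motion on the unit circle at unit speed corresponds to
\[
\gs=\{(\sin\vartheta,-\cos\vartheta,\vartheta,1):\vartheta\in\R\},
\]
which is invariant for $u=(1,0)$. We work near $x_0=(0,-1,0,1)$ and
compare three sets of sensors,
\[
h_A=(x_1,x_2,x_4\cos x_3),\qquad h_B=(x_1,x_2,x_3),\qquad
h_C=(x_1^2+x_2^2,\;x_4\cos x_3).
\]
The virtual output
\begin{equation}
\lambda=(x_1^2+x_2^2-1,\;x_4\cos x_3+x_2)
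\label{eq:lambdaA}
\end{equation}
is a function of $h_A$, vanishes on $\gs$, and has vector relative
degree $(2,1)$ at $x_0$. We shall see that no such output can be built
from $h_B$ or from $h_C$. The sensors $h_A$ and $h_B$ give the same
dimensions in the tests of~\cite{Nie14}, and so illustrate the first
difficulty above. The sensors $h_C$ illustrate the second. The map
$h_C|_{\gs}$ has a fold at $x_0$, and the obstruction at $x_0$ is of
second order.

\section{Preliminaries}

\subsection{Notation}

Smooth means $C^\infty$, and $C^\omega$ means real analytic.
Submanifolds are embedded. The annihilator of a subspace $V$ is
$\ann V$. We write $L_f\lambda=\dd\lambda(f)$, $ad^0_fX=X$ and
$ad_f^{l+1}X=[f,ad_f^lX]$. If $g=[g_1\ \cdots\ g_m]$, then $ad_f^lg$ is
the matrix with columns $ad_f^lg_j$, and $L_g\lambda$ is the row with
entries $L_{g_j}\lambda$.

If a distribution $\Delta$ is generated by given smooth vector fields,
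its involutive closure $\inv\Delta$ is spanned pointwise by these
fields and their iterated brackets. A distribution is regular at $x_0$
if its dimension is constant near $x_0$. Since
$L_{[X,Y]}\lambda=L_XL_Y\lambda-L_YL_X\lambda$, a $C^2$ function whose
differential annihilates $\Delta$ on an open set has a differential
that annihilates $\inv\Delta$ there.

\subsection{Relative degree}

Let $k\geq1$ and $\lambda\in C^{k+1}$. The identity
\[
\dd(L_f^j\lambda)\,ad_f^{l+1}g
=L_f\bigl(\dd(L_f^j\lambda)\,ad_f^lg\bigr)-\dd(L_f^{j+1}\lambda)\,ad_f^lg
\]
shows by induction that $L_gL_f^j\lambda=0$ near $x_0$ for
$0\le j\le k-2$ if and only if $\dd\lambda\,ad_f^lg=0$ near $x_0$ for
$0\le l\le k-2$. In that case
\begin{equation}
\dd(L_f^j\lambda)\,ad_f^lg=
\begin{cases}
0,& j+l\le k-2,\\
(-1)^lL_gL_f^{k-1}\lambda,& j+l=k-1,
\end{cases}
\label{eq:triangular}
\end{equation}
see~\cite[Section~4.1]{Isi95}. A map $(\lambda_1,\dots,\lambda_\nu)$ has
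vector relative degree $(k_1,\dots,k_\nu)$ at $x_0$ if each $\lambda_i$
has this property with $k=k_i$ and the rows
$L_gL_f^{k_i-1}\lambda_i(x_0)$ are linearly independent. We allow
$\nu<m$.

\subsection{Two tools}

The following results are needed only in Section~\ref{sec:extensions}.
The space $C^{s,1}(\R^q)$ consists of the functions whose derivatives of
order at most $s$ are bounded and Lipschitz, with its usual norm.

\begin{theorem}[Fefferman~\cite{Fef05}]
\label{thm:fefferman}
For all integers $s,q\geq1$ there is an integer $M\geq2$ with the
following property. Let $X\subseteq\R^q$ be any set and let
$H:X\to\R$. Suppose that the restrictions of $H$ to the subsets of $X$
with at most $M$ points have extensions that are uniformly bounded in
$C^{s,1}(\R^q)$. Then $H$ has an extension in $C^{s,1}(\R^q)$.
\end{theorem}

\begin{theorem}[Krull, see {\cite[Section~8]{Mat86}}]
\label{thm:krull}
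Let $A$ be a Noetherian local ring with maximal ideal $\mathfrak m$,
let $B$ be a finitely generated $A$-module, and let $S\subseteq B$ be a
submodule. Then $\bigcap_{N\geq1}(S+\mathfrak m^NB)=S$.
\end{theorem}

We apply Theorem~\ref{thm:krull} to rings of real analytic germs, which
are Noetherian and local.

\section{Problem formulation}
\label{sec:problem}

On an open subset of $\R^n$ consider the smooth system
\begin{equation}
\dot x=f(x)+g(x)u,\qquad y=h(x),\qquad u\in\R^m,\quad y\in\R^p .
\label{eq:system}
\end{equation}
As in~\cite{Nie14}, $\dd h$ has rank $p$ everywhere. Let $\gs$ be a
smooth submanifold of dimension $\ns$ and codimension $r=n-\ns\geq1$.
We assume that it is controlled invariant, that is, $f+g\bar u$ is
tangent to $\gs$ for some smooth $\bar u:\gs\to\R^m$. Fix $x_0\in\gs$
and set
\[
\W=\ker\dd h,\qquad
\G_i=\Sp\{ad_f^lg_j:0\le l\le i,\ 1\le j\le m\},\qquad \G_{-1}=0 .
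\]
A function of the form $\tilde\lambda\circ h$ is called observable.
Since $h$ is a submersion, a $C^s$ germ is observable, with
$\tilde\lambda\in C^s$, exactly when its differential annihilates $\W$.

In the next statement $s$ is an integer greater than $r$, or $\infty$,
or (for analytic data) $\omega$. In the last two cases $s-r+1$ means $s$.

\medskip
\noindent\textbf{LTFLPI problem in class $C^s$.}
Find positive integers $k_1,\dots,k_\nu$ with sum $r$, and $C^{s-r+1}$
coordinates $(\eta,\xi)$ on a neighbourhood $U$ of $x_0$, where
$\xi=(\xi^i_j)_{1\le i\le\nu,\,1\le j\le k_i}$, such that
\begin{itemize}
\item[(i)] $\gs\cap U=\{\xi=0\}$;
\item[(ii)] the system takes the form
\begin{equation}
\begin{aligned}
\dot\eta&=f_0(\eta,\xi)+g_0(\eta,\xi)u,\\
\dot\xi^i_j&=\xi^i_{j+1},\qquad 1\le j<k_i,\\
\dot\xi^i_{k_i}&=a^i_1(\eta,\xi)+a^i_2(\eta,\xi)u,
\end{aligned}
\label{eq:normal}
\end{equation}
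with the rows $a_2^1,\dots,a_2^\nu$ linearly independent at each point;
\item[(iii)] $\xi^i_1=\tilde\lambda_i\circ h$ with
$\tilde\lambda_i\in C^s$, for every $i$.
\end{itemize}

When no class is mentioned, $s=\infty$. For $m=1$ one can choose $\eta$
with $L_g\eta=0$, so this is the problem of~\cite{Nie14}. For $h(x)=x$
it is, after a regular feedback, the problem of~\cite{NieMag08}.

The chain lengths can be predicted from the data. For $1\le k\le r$ let
\[
\rho_k=\dim\bigl(T_{x_0}\gs+\G_{k-1}(x_0)\bigr)
      -\dim\bigl(T_{x_0}\gs+\G_{k-2}(x_0)\bigr),
\]
and put $\rho_{r+1}=0$. Up to a shift of the subscript, these are the
integers that define the transverse controllability indices
in~\cite{NieMag08}. Let
\[
K=\{k\in\{1,\dots,r\}:\rho_k>\rho_{k+1}\}.
\]

\begin{lemma}
\label{lem:chains}
Suppose that $(\lambda_1,\dots,\lambda_\nu)$ vanishes on $\gs$ near
$x_0$, has vector relative degree $(k_1,\dots,k_\nu)$ at $x_0$, and is
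$C^s$ with $s>\max k_i$. Then the functions
$\xi^i_j=L_f^{j-1}\lambda_i$, $1\le j\le k_i$, vanish on $\gs$ near
$x_0$ and have independent differentials. In particular
$\sum k_i\le r$. If $\sum k_i=r$, then for $x\in\gs$ near $x_0$
\begin{equation}
\dim\bigl(T_x\gs+\G_{k-1}(x)\bigr)=\ns+\sum_i\min(k_i,k),
\qquad 0\le k\le r,
\label{eq:dims}
\end{equation}
and consequently $\rho_k=\#\{i:k_i\geq k\}$ and $K=\{k_1,\dots,k_\nu\}$.
\end{lemma}

\begin{proof}
For $j<k_i$ we have $L_g\xi^i_j=0$, so
$\xi^i_{j+1}=L_{f+g\bar u}\xi^i_j$ on $\gs$. By induction all $\xi^i_j$
vanish on $\gs$.

Call $k_i-j$ the depth of $\xi^i_j$. By~\eqref{eq:triangular}, the
differentials of depth at least $k$ annihilate $\G_{k-1}$. There are
$\sum_i\min(k_i,k)$ differentials of depth less than $k$, and their
restrictions to $\G_{k-1}(x)$ are independent for $x$ near $x_0$.
Indeed, take a nontrivial linear combination of them and let $l$ be the
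least depth that occurs in it. Applying the combination to
$ad_f^lg(x)$ gives, by~\eqref{eq:triangular}, a nontrivial combination
of the independent rows $L_gL_f^{k_i-1}\lambda_i(x)$.

Taking $k=\max k_i$ shows that all the $\dd\xi^i_j$ are independent.
They annihilate $T_x\gs$, so $\sum k_i\le r$. If equality holds, then
$\ker\dd\xi_x=T_x\gs$, and~\eqref{eq:dims} follows from the rank of
$\dd\xi_x$ on $\G_{k-1}(x)$ just computed.
\end{proof}

\section{Main result}
\label{sec:main}

We first restate the problem in terms of virtual outputs, as is done
in~\cite{Nie14} and~\cite{NieMag08}.

\begin{theorem}
\label{thm:rel}
LTFLPI is solvable in class $C^s$ at $x_0$ if and only if there is an
observable $C^s$ map that vanishes on $\gs$ near $x_0$ and has a vector
relative degree $(k_1,\dots,k_\nu)$ at $x_0$ with $\sum k_i=r$.
\end{theorem}

\begin{proof}
Given a solution, take $\lambda_i=\xi^i_1$. Conversely,
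Lemma~\ref{lem:chains} gives $r$ independent functions $\xi^i_j$ of
class $C^{s-r+1}$. Their zero set is an $\ns$-dimensional submanifold
that contains $\gs$ near $x_0$, and hence coincides with it near $x_0$.
Any completion of $\xi$ to a coordinate system gives~\eqref{eq:normal}.
\end{proof}

\begin{definition}
For $1\le k\le r$ let
\[
\D_k=\inv(\G_{k-2}+\W),\qquad
Z_k=\bigl\{u\in\R^m: ad_f^{k-1}g(x_0)\,u\in T_{x_0}\gs+\D_k(x_0)\bigr\}.
\]
\end{definition}

In particular $\D_1=\W$. An input direction in $Z_k$ cannot act at
$x_0$ on any chain of length $k$ whose first state is observable and
vanishes on $\gs$. Condition (a) below implies that $K$ is nonempty,
and we write $\kappa=\max K$.

\begin{theorem}
\label{thm:main}
Suppose that
\begin{itemize}
\item[\rm(H1)] $\D_k$ is regular at $x_0$ for every $k\in K$;
\item[\rm(H2)] for every $k\in K$ other than the largest,
$\dim(T_x\gs+\D_k(x))$ is constant for $x\in\gs$ near $x_0$.
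\end{itemize}
Then LTFLPI is solvable at $x_0$ if and only if
\begin{itemize}
\item[\rm(a)] $T_{x_0}\gs+\G_{r-1}(x_0)=T_{x_0}\R^n$;
\item[\rm(b)] for all $x\in\gs$ near $x_0$,
\[
\dim\bigl(T_x\gs+\D_\kappa(x)\bigr)
=\dim\bigl(T_{x_0}\gs+\G_{\kappa-2}(x_0)\bigr);
\]
\item[\rm(c)] for every $k\in K$,
\[
\dim\bigcap_{l\in K,\ l\geq k}Z_l\le m-\rho_k .
\]
\end{itemize}
\end{theorem}

Part of the proof needs no regularity and is used again later, so we
state it separately. For a covector $\omega$ at $x_0$ define the row
\[
\beta_k(\omega)=\omega\,ad_f^{k-1}g(x_0)\in(\R^m)^* .
\]
We say that a family $(E_k)_{k\in K}$ of subspaces of $T^*_{x_0}\R^n$
satisfies the \emph{rank condition} if
\begin{equation}
\dim\sum_{l\in K,\ l\geq k}\beta_l(E_l)\geq\rho_k
\qquad\text{for all }k\in K .
\label{eq:rank}
\end{equation}
Enlarging the $E_k$ preserves this condition. Let $F_k^s$ be the vector
space of differentials $\dd\lambda_{x_0}$ of those $C^s$ germs $\lambda$
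that vanish on $\gs$ and satisfy $\dd\lambda(\D_k)=0$ near $x_0$.

\begin{proposition}
\label{prop:selection}
Without assuming {\rm(H1)} or {\rm(H2)}, LTFLPI is solvable in class
$C^s$ at $x_0$ if and only if {\rm(a)} holds and $(F_k^s)_{k\in K}$
satisfies the rank condition.
\end{proposition}

\begin{proof}
Let $\lambda$ be as in Theorem~\ref{thm:rel}. Formula~\eqref{eq:dims}
with $k=r$ gives (a). Each $\dd\lambda_i$ annihilates $\G_{k_i-2}+\W$,
hence $\D_{k_i}$, so $(\dd\lambda_i)_{x_0}\in F^s_{k_i}$.
By~\eqref{eq:triangular}, the rows $\beta_{k_i}((\dd\lambda_i)_{x_0})$
are independent. By Lemma~\ref{lem:chains}, every $k_i$ lies in $K$ and
exactly $\rho_k$ of them are at least $k$. This proves~\eqref{eq:rank}.

Conversely, for $1\le k\le r$ put
$B_k=\sum_{l\in K,\,l\geq k}\beta_l(F_l^s)$. We claim that
$\dim B_k\geq\rho_k$ for all these $k$. For $k\in K$ this is the
hypothesis. For $k\notin K$ we have $B_k=B_{k+1}$ and
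$\rho_k\le\rho_{k+1}$, so the claim follows by descending induction
from $B_{r+1}=0$ and $\rho_{r+1}=0$.

Go through $K$ in decreasing order. At the step $k$, extend the basis
already chosen for $B_{k+1}$ to a basis of $B_k$ using elements of
$\beta_k(F_k^s)$. For each new element choose a germ $\lambda_i$ that
produces it, and set $k_i=k$. The germs $\lambda_i$ are observable and
vanish on $\gs$. By~\eqref{eq:triangular} they have vector relative
degree $(k_i)$. Moreover
\[
\sum_ik_i=\sum_{k=1}^r\#\{i:k_i\geq k\}=\sum_{k=1}^r\dim B_k
\geq\sum_{k=1}^r\rho_k=r,
\]
where the last equality is (a). Lemma~\ref{lem:chains} gives
$\sum k_i=r$, and Theorem~\ref{thm:rel} applies.
\end{proof}

If $\D_k$ is regular at $x_0$, the Frobenius theorem gives a submersion
$\pi_k$ from a neighbourhood of $x_0$ to some $\R^q$, with
$\pi_k(x_0)=0$ and $\ker\dd\pi_k=\D_k$. The germs whose differentials
annihilate $\D_k$ are the germs $\mu\circ\pi_k$. Writing
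$\phi_k=\pi_k|_{\gs}$, we obtain
\begin{equation}
F_k^s=\bigl\{\dd\mu_0\circ(\dd\pi_k)_{x_0}:\ \mu\in C^s,\
\mu\circ\phi_k=0\text{ near }x_0\bigr\}.
\label{eq:relations}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $E_k=\ann(T_{x_0}\gs+\D_k(x_0))$. A vector $u$ is annihilated by
all of $\beta_k(E_k)$ exactly when $u\in Z_k$, so
$\beta_k(E_k)=\ann Z_k$. Hence (c) is the rank condition for $(E_k)$.
Clearly $F_k^\infty\subseteq E_k$.

Suppose that LTFLPI is solvable. Proposition~\ref{prop:selection} gives
(a) and (c). To prove (b), take $\lambda$ as in Theorem~\ref{thm:rel}.
For $x\in\gs$ near $x_0$,
\[
T_x\gs+\G_{\kappa-2}(x)\ \subseteq\ T_x\gs+\D_\kappa(x)\ \subseteq
\bigcap_{i:\,k_i=\kappa}\ker(\dd\lambda_i)_x .
\]
By Lemma~\ref{lem:chains}, the first and last spaces both have
dimension $n-\rho_\kappa$. This proves (b).

Now suppose that (a), (b) and (c) hold, and let $k\in K$. The rank of
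$\phi_k$ at $x$ is
\[
\dim(T_x\gs+\D_k(x))-\dim\D_k(x).
\]
It is constant near $x_0$, by (H1) together with (H2) or (b). By the
constant rank theorem, $\phi_k$ maps a neighbourhood of $x_0$ onto a
submanifold of $\R^q$ whose tangent space at $0$ is
$(\dd\pi_k)_{x_0}(T_{x_0}\gs)$. Using its local defining functions
in~\eqref{eq:relations} gives $F_k^\infty=E_k$. Thus $(F_k^\infty)$
satisfies the rank condition, and Proposition~\ref{prop:selection}
completes the proof.
\end{proof}

\begin{remark}
Let $m=1$. Condition (a), which is necessary without any hypothesis,
forces $\rho_1=\dots=\rho_r=1$ and $K=\{r\}$. Then (H2) is void and
(H1) is the hypothesis of~\cite{Nie14}. Condition (b) is condition (b)
of~\cite{Nie14}, because (a) implies
$\dim(T_x\gs+\G_{r-2}(x))=n-1$ near $x_0$. Finally, (a) and (b) give
$Z_r=0$, which is (c). So Theorem~\ref{thm:main} contains the main
theorem of~\cite{Nie14}.
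\end{remark}

\begin{remark}
Let $\W=0$. If the problem is solvable, then the $\dd\xi^i_j$ of depth
at least $k-1$ annihilate $\G_{k-2}$, and hence $\D_k$.
By~\eqref{eq:dims}, their common kernel along $\gs$ is
$T\gs+\G_{k-2}$. This bundle therefore equals $T\gs+\D_k$, so (H2) is
itself necessary and can be listed among the conditions. We obtain a
criterion for the problem of~\cite{NieMag08} that assumes only (H1).
\end{remark}

\subsection*{Example}

For the unicycle~\eqref{eq:unicycle}, in the standard basis of $\R^4$,
\[
T_{x_0}\gs=\Sp\{e_1+e_3\},\qquad g=[e_3\ \ e_4],\qquad
ad_fg(x_0)=[-e_2\ \ {-e_1}].
\]
So (a) holds, $\rho_1=2$, $\rho_2=1$ and $K=\{1,2\}$. For both $h_A$
and $h_B$, the distribution $\W$ is a line field in $\Sp\{e_3,e_4\}$
and $\D_2=\Sp\{e_3,e_4\}$. In both cases $T\gs+\D_1$ has rank $2$ and
$T\gs+\D_2$ has rank $3$. Thus (H1), (H2) and (b) hold, and
$Z_2=\{u_1=0\}$.

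For $h_A$ we have $\W(x_0)=\Sp\{e_3\}$ and $Z_1=\{u_2=0\}$. Then
$Z_1\cap Z_2=0$ and (c) holds, in agreement with~\eqref{eq:lambdaA}.
For $h_B$ we have $\W(x_0)=\Sp\{e_4\}$ and $Z_1=Z_2$, so (c) fails and
there is no solution. Note that imposing the single-input condition
$T\gs+\D_k=T\gs+\G_{k-2}$ at every $k\in K$ would reject $h_A$ as well.

\section{Extensions and applications}
\label{sec:extensions}

Section~\ref{sec:singular} removes (H2), and Section~\ref{sec:sharp}
examines the hypotheses that remain. Section~\ref{sec:partial} computes
how much of the transverse dynamics can be put in chains when LTFLPI
has no solution.

\subsection{Removing the constant rank hypothesis}
\label{sec:singular}

If the rank of $\phi_k$ is not constant, the space
$\ann(T_{x_0}\gs+\D_k(x_0))$ may be larger than $F_k^s$. We replace it
in two ways. The first tests finitely many points of $\gs$ at a time.

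\begin{definition}
\label{def:admissible}
Let $\phi:(\R^d,0)\to(\R^q,0)$ be a smooth germ. A linear form $\ell$ on
$\R^q$ is \emph{admissible} for $\phi$ if for every $M\geq1$ there are
constants $C,\delta$ and a neighbourhood $V$ of $0$ with the following
property. For all $a_1,\dots,a_M\in V$ there is a polynomial
\[
P(z)=\ell(z)+\sum_{2\le|\alpha|\le\delta}c_\alpha z^\alpha,
\qquad|c_\alpha|\le C,
\]
that vanishes at $\phi(a_1),\dots,\phi(a_M)$. The admissible forms make
up a vector space $I(\phi)$. Under (H1) we put
$I_k=\{\ell\circ(\dd\pi_k)_{x_0}:\ell\in I(\phi_k)\}$.
\end{definition}

The second uses only derivatives at $x_0$ and does not require $\pi_k$.

\begin{definition}
\label{def:jets}
For $N\geq1$, let $J_k^N$ be the space of differentials $\dd P_{x_0}$ of
the polynomials $P$ on $\R^n$ of degree at most $N$ such that
\[
P|_{\gs}=O(\|x-x_0\|^{N+1}),\qquad L_XP=O(\|x-x_0\|^N).
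\]
Here $X$ ranges over the generators of $\G_{k-2}+\W$ and their iterated
brackets. If $\D_k$ is regular at $x_0$, a frame of $\D_k$ suffices.
\end{definition}

These are linear equations in the coefficients of $P$. We have
\[
\ann(T_{x_0}\gs+\D_k(x_0))=J_k^1\supseteq J_k^2\supseteq\cdots,
\]
so condition (c) is the rank condition for $(J_k^1)$.

\begin{theorem}
\label{thm:singular}
Assume {\rm(H1)}.
\begin{itemize}
\item[\rm(1)] LTFLPI is solvable at $x_0$ in class $C^s$ for every
finite $s>r$ if and only if {\rm(a)} holds and $(I_k)_{k\in K}$
satisfies the rank condition.
\item[\rm(2)] Let $f,g,h$ and $\gs$ be real analytic. Then LTFLPI is
solvable at $x_0$ in class $C^s$ for every finite $s>r$ if and only if
{\rm(a)} holds and $(J_k^N)_{k\in K}$ satisfies the rank condition for
every $N$. If also $\ns=1$, these conditions are equivalent to
solvability in class $C^\omega$.
\end{itemize}
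\end{theorem}

The neighbourhood on which the solution is defined may depend on $s$.
The proof rests on two lemmas about a germ
$\phi:(\R^d,0)\to(\R^q,0)$. A \emph{relation} is a function germ $\mu$
at $0\in\R^q$ such that $\mu\circ\phi=0$ near $0$. Let $R^s(\phi)$ be
the space of differentials at $0$ of the $C^s$ relations.

\begin{lemma}
\label{lem:interpolation}
If $\phi$ is smooth, then $R^s(\phi)=I(\phi)$ for all sufficiently
large finite $s$.
\end{lemma}

\begin{proof}
The spaces $R^s(\phi)$ decrease with $s$ and are finite-dimensional, so
they equal a fixed space $R$ for large finite $s$. We show that
$R\subseteq I(\phi)$ and that $\dim R\geq\dim I(\phi)$.

Let $\ell\in R$ and $M\geq1$. Choose a relation $\mu$ of class
$C^{q(M+1)}$ with $\dd\mu_0=\ell$, and a closed cube $Q$ centred at $0$
inside its domain. Choose $V$ such that $\phi(V)\subseteq Q$ and
$\mu\circ\phi=0$ on $V$. Given $a_1,\dots,a_M\in V$, let $P$ be the
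tensor product Hermite interpolant of $\mu$ whose nodes in the variable
$z_j$, counted with multiplicity, are $0$, $0$ and the $j$th
coordinates of $\phi(a_1),\dots,\phi(a_M)$. Then $P(\phi(a_i))=0$,
$P(0)=0$ and $\dd P_0=\ell$. The coefficients of $P$ in the Newton basis
are divided differences of $\mu$ of order at most $M+1$ in each
variable. By the Hermite--Genocchi formula they are bounded by the
$C^{q(M+1)}$ norm of $\mu$ on $Q$. The nodes are bounded too, so the
monomial coefficients of $P$ are bounded independently of the $a_i$.
Hence $\ell\in I(\phi)$.

Now let $e=\dim I(\phi)$, which we may assume positive. Choose linear
coordinates $z=(z',z'')\in\R^{q-e}\times\R^e$ in which the components
of $z''$ span $I(\phi)$, and write $\phi=(\phi',\phi'')$. Fix $s$, and
take $M$ from Theorem~\ref{thm:fefferman} for $C^{s,1}(\R^{q-e})$ (take
$M=2$ if $e=q$). By admissibility there are a neighbourhood $V$ and a
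family $\mathcal P$ of polynomial maps
\[
P:\R^q\to\R^e,\qquad P(z)=z''+O(\|z\|^2),
\]
with uniformly bounded degrees and coefficients, such that any $M$
points of $\phi(V)$ are zeros of one member of $\mathcal P$.

On a sufficiently small product of balls $B'\times B''$ about $0$, the
maps $z''\mapsto z''-P(z',z'')$ are contractions of $B''$, uniformly in
$z'$ and $P$. If $e=q$, it follows that $\phi=0$ near $0$, and every
linear form is a relation. Otherwise, by the implicit function theorem,
the zero set of each $P$ in $B'\times B''$ is the graph of a smooth map
$H_P:B'\to B''$. Its derivatives of order at most $s+1$ are bounded
independently of $P$. Multiply the $H_P$ by one cutoff function that is
supported in the interior of $B'$ and equals $1$ on $\frac12B'$. This
gives a bounded family in $C^{s,1}(\R^{q-e})$. Shrink $V$ so that
$\phi(V)\subseteq\frac12B'\times B''$.

Any $M$ points of $\phi(V)$ now lie on the graph of one member of this
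bounded family. Since $M\geq2$, the set $\phi(V)$ is itself the graph of
a map on $\phi'(V)$. Theorem~\ref{thm:fefferman}, applied to each
component, extends that map to a $C^{s,1}$ map $H$ with
$\phi''=H\circ\phi'$ on $V$. The components of $z''-H(z')$ are $e$
relations of class $C^s$ with independent differentials. Thus
$\dim R^s(\phi)\geq e$ for every finite $s$.
\end{proof}

Let $J^N(\phi)$ be the space of linear forms $\ell$ for which some
polynomial $\mu=\ell+O(\|z\|^2)$ satisfies
$\mu(\phi(a))=O(\|a\|^{N+1})$.

\begin{lemma}
\label{lem:analytic}
If $\phi$ is analytic, then $I(\phi)=\bigcap_NJ^N(\phi)$. If also
$d=1$, this space equals $R^\omega(\phi)$.
\end{lemma}

\begin{proof}
Taking Taylor polynomials gives $R^{N+1}(\phi)\subseteq J^N(\phi)$. By
Lemma~\ref{lem:interpolation},
$R^\omega(\phi)\subseteq I(\phi)\subseteq\bigcap_NJ^N(\phi)$.

Let $\ell\in\bigcap_NJ^N(\phi)$ and fix $M$. Let $A$ be the ring of
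analytic germs at $0$ in the $dM$ variables
$\mathbf a=(a_1,\dots,a_M)$, with maximal ideal $\mathfrak m$. For a
polynomial $\mu$ on $\R^q$ put
\[
v(\mu)=\bigl(\mu(\phi(a_1)),\dots,\mu(\phi(a_M))\bigr)\in A^M .
\]
Let $S$ be the submodule generated by the $v(z^\alpha)$ with
$|\alpha|\geq2$. For each $N$ there is a polynomial $\mu$ with
$v(\mu)-v(\ell)\in S$ and $v(\mu)\in\mathfrak m^{N+1}A^M$. By
Theorem~\ref{thm:krull}, $v(\ell)\in S$. Thus there are finitely many
analytic germs $c_\alpha$, with $|\alpha|\geq2$, such that
\[
\ell(\phi(a_i))+\sum_\alpha c_\alpha(\mathbf a)\,\phi(a_i)^\alpha=0,
\qquad i=1,\dots,M .
\]
On a small product neighbourhood $V^M$ these identities hold and the
$c_\alpha$ are bounded. So $\ell$ is admissible.

Finally let $d=1$. If $\phi=0$, then $\ell$ is itself an analytic
relation. Otherwise let $e$ be the least order of vanishing of a
component of $\phi$. After an analytic change of the parameter $t$,
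that component is $\pm t^e$. Hence the ring $B=\R\{t\}$ of analytic
germs is generated by $1,t,\dots,t^{e-1}$ as a module over $\R\{z\}$,
acting by composition with $\phi$. If $\mathfrak n$ is the maximal
ideal of $\R\{z\}$, then $\mathfrak n^NB=t^{eN}B$. The set
$S'=\{\mu\circ\phi:\mu\in\mathfrak n^2\}$ is a submodule of $B$, and by
assumption $\ell\circ\phi\in S'+\mathfrak n^NB$ for all $N$.
Theorem~\ref{thm:krull} gives $\mu\in\mathfrak n^2$ with
$\ell\circ\phi=\mu\circ\phi$. Then $\ell-\mu$ is an analytic relation
with differential $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:singular}]
By~\eqref{eq:relations} and Lemma~\ref{lem:interpolation}, we have
$F_k^s=I_k$ for all $k\in K$ and all large finite $s$. In particular
$I_k$ does not depend on the choice of $\pi_k$.
Proposition~\ref{prop:selection} now gives (1).

For analytic data, $\D_k$ has an analytic frame, so $\pi_k$ can be
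taken analytic. Complete $z=\pi_k(x)$ to coordinates $(z,w)$. The
conditions of Definition~\ref{def:jets} depend only on the $N$-jet of
$P$, so they can be read in these coordinates. The second says that
this jet is a polynomial $\mu(z)$ independent of $w$. The first then
says that $\mu\circ\phi_k=O(\|x-x_0\|^{N+1})$. Therefore
\[
J_k^N=\{\ell\circ(\dd\pi_k)_{x_0}:\ell\in J^N(\phi_k)\}.
\]
These spaces decrease with $N$, so Lemma~\ref{lem:analytic} gives
$J_k^N=I_k$ for large $N$. The equivalence in (2) follows from (1). If
$\ns=1$, the same lemma gives $I_k=F_k^\omega$, and we apply
Proposition~\ref{prop:selection} with $s=\omega$.
\end{proof}

\begin{remark}
In~\cite[Theorem~1.3]{BMP96}, a smooth function is shown to be a $C^s$
composite with a semiproper analytic map, for every finite $s$, provided
it is formally a composite over every point of the image. The two
lemmas above concern analytic germs and need a formal condition at one
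point only.
\end{remark}

\subsection*{Example}

For the unicycle with sensors $h_C$, the distributions $\D_1=\W$ and
$\D_2=\ker\dd(x_1^2+x_2^2)$ are regular. Taking $\pi_1=h_C-(1,1)$ gives
$\phi_1(\vartheta)=(0,\cos\vartheta-1)$, so (H2) fails. We find
\[
J_2^N=\Sp\{\dd x_2\},\qquad J_1^1=\Sp\{\dd x_2,\dd x_4\},\qquad
J_1^2=\Sp\{\dd x_2\}.
\]
Since $\beta_2(\dd x_2)=(-1,0)$, $\beta_1(\dd x_2)=0$ and
$\beta_1(\dd x_4)=(0,1)$, the rank condition holds for $N=1$ and fails
for $N=2$. LTFLPI is not solvable.

\subsection{Sharpness}
\label{sec:sharp}

Without (H2), LTFLPI contains the local composite function problem. Let
$\varphi:(\R^d,0)\to(\R^q,0)$, with $q\geq1$, and
$\psi:(\R^d,0)\to(\R,0)$ be smooth. Consider the two-input system
\begin{equation}
\begin{gathered}
\dot\eta=0,\qquad
\dot\zeta_0=\zeta_1,\ \dots,\ \dot\zeta_{q-1}=\zeta_q,\qquad
\dot\zeta_q=u_1,\qquad \dot v=u_2,\\
(y_0,\dots,y_{q+1})=\bigl(\zeta_0,\ \zeta_1+\varphi_1(\eta),\ \dots,\
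\zeta_q+\varphi_q(\eta),\ v+\psi(\eta)\bigr),
\end{gathered}
\label{eq:model}
\end{equation}
with $\eta\in\R^d$, $\gs=\{\zeta=0,\ v=0\}$ and $x_0=0$.

\begin{proposition}
\label{prop:composite}
System~\eqref{eq:model} satisfies {\rm(H1)}, {\rm(a)} and {\rm(b)}.
LTFLPI is solvable for it in class $C^s$ if and only if
$\psi=H\circ\varphi$ near $0$ for some $C^s$ germ $H$.
\end{proposition}

\begin{proof}
Condition (a) is clear, and $K=\{1,q+1\}$ with $\rho_1=2$ and
$\rho_{q+1}=1$. The distribution $\G_{q-1}$ is spanned by
$\partial_{\zeta_1},\dots,\partial_{\zeta_q},\partial_v$, while $\W$
lies in $\ker\dd\zeta_0$ and projects onto the $\eta$-directions. So
$\D_{q+1}=\ker\dd\zeta_0$, which gives (H1) and (b). Also
$F^s_{q+1}=\Sp\{\dd\zeta_0\}$ and
$\beta_{q+1}(\dd\zeta_0)=(\pm1,0)$.

By Proposition~\ref{prop:selection}, the problem is solvable exactly
when some element of $F_1^s$ is nonzero on $\partial_v$. This means that
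some $C^s$ germ $\mu$ satisfies $\mu(0,\varphi,\psi)=0$ and
$\partial\mu/\partial y_{q+1}(0)\neq0$. By the implicit function
theorem, this is equivalent to the existence of $H$.
\end{proof}

Take $d=q=1$ and $\varphi=\eta^2$. If $\psi=\eta^{2N+1}$ with $N\geq1$,
then $\dd v\in J_1^{2N}$ and the rank condition holds up to order $2N$.
There is no solution, because $\psi$ is not even. Hence (H2) cannot be
omitted from Theorem~\ref{thm:main}, and the order needed in
Theorem~\ref{thm:singular}(2) has no bound in terms of the dimensions.
If $\psi=\eta\exp(-1/\eta^2)$, the rank condition holds at every order
and again there is no solution. So analyticity is needed in
Theorem~\ref{thm:singular}(2).

The next construction is modelled on the examples of
Osgood~\cite{Osg16}, Gabrielov~\cite{Gab71} and, most closely,
Paw{\l}ucki~\cite{Paw89}.

\begin{proposition}
\label{prop:gap}
There is an analytic two-input system satisfying {\rm(H1)} for which
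LTFLPI is solvable in every finite class but not in class $C^\infty$.
\end{proposition}

\begin{proof}
The function $\Phi(\theta,w)=\exp(\theta^{-1}\log(1+\theta w))$ is
holomorphic for $|\theta|,|w|<1$, and $\Phi(1/j,w)=(1+w/j)^j$ for
integers $j\geq2$. In~\eqref{eq:model} take $\eta=(\theta,t,w)$ and
\[
\varphi=\bigl(\theta,\ t,\ tw,\ t\,\Phi(\theta,w)\bigr),\qquad
\psi=\sum_{j\geq2}t^j\,\frac{\Phi(\theta,w)-\Phi(1/j,w)}{\theta-1/j}.
\]
The difference quotients are holomorphic. On the polydisc
$|\theta|,|w|\le\frac12$ they are bounded by the maximum of
$|\partial_\theta\Phi|$. So $\psi$ is analytic near $0$. The analytic
germs
\[
H_N(y_1,\dots,y_4)=\sum_{j=2}^N
\frac{y_2^{j-1}y_4-(y_2+y_3/j)^j}{y_1-1/j}
\]
vanish to second order at $0$ and satisfy
$\psi-H_N\circ\varphi=O(|t|^{N+1})$. The Taylor polynomials of the
observable functions $y_5-H_N(y_1,\dots,y_4)$ show that
$\dd v\in J_1^N$ for all $N$. Also $\dd\zeta_0\in J_5^N$. By
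Theorem~\ref{thm:singular}, the problem is solvable in every finite
class.

Suppose that $\psi=H\circ\varphi$ near $0$ with $H$ smooth. For large
$j$ we may put $\theta=1/j$ in this identity. The coefficient of $t^j$
in the Taylor expansion in $t$ of $H(1/j,t,tw,t(1+w/j)^j)$ is a
polynomial in $w$. The corresponding coefficient of $\psi$ is
\[
\partial_\theta\Phi(1/j,w)
=jw(1+w/j)^{j-1}-j^2(1+w/j)^j\log(1+w/j),
\]
which is not a polynomial on any interval. This is a contradiction, so
by Proposition~\ref{prop:composite} there is no smooth solution.
\end{proof}

Lastly we show that (H1) is needed, using the classical obstruction to
first integrals that comes from resonant periodic orbits.

\begin{proposition}
\label{prop:H1}
There is an analytic single-input system for which {\rm(a)} holds and
$(J_k^N)$ satisfies the rank condition for every $N$, while LTFLPI is
not solvable in any class.
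\end{proposition}

\begin{proof}
Use coordinates $(x_1,x_2,w,\theta,z_1,z_2)$ near the origin of
$\R^4\times\mathbb C^2$. Let $V$ be the real vector field given by
$\dot z_1=\mathrm i\theta z_1$ and $\dot z_2=\mathrm iz_2$, with all
other components zero. Put
\[
a=\operatorname{Re}\sum_{l\geq1}z_1^l\bar z_2,\qquad
Y=V+ax_1\partial_{x_1},\qquad
f=x_2\partial_{x_1},\qquad g=\partial_{x_2}+wY .
\]
Let $h$ consist of all coordinates except $w$, and let
$\gs=\{x_1=x_2=0\}$. Since $g(0)=\partial_{x_2}$ and
$ad_fg(0)=-\partial_{x_1}$, condition (a) holds and $K=\{2\}$. The formal
power series
\[
b=\operatorname{Re}\sum_{l\geq1}\frac{z_1^l\bar z_2}{\mathrm i(l\theta-1)}
\]
satisfies $L_Vb=a$. Hence $x_1e^{-b}$ is annihilated by $\partial_w$, by
$g$, and by all their brackets. Its truncations show that
$\dd x_1\in J_2^N$ for all $N$, so the rank condition holds.

Suppose that a solution exists, with virtual output $\lambda\in C^3$.
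Then $\lambda$ is annihilated by $[\partial_w,g]=Y$, and
$c=\partial_{x_1}\lambda|_{\gs}$ is nonzero near $0$
by~\eqref{eq:triangular}. Differentiating $L_Y\lambda=0$ with respect to
$x_1$ and restricting to $\gs$ gives $L_V\log|c|=-a$. So $a$ has zero
integral over every periodic orbit of $V$ in $\gs$ near $0$. But the
orbit
\[
w=0,\quad\theta=1/j,\quad z_1=\varepsilon e^{\mathrm i\tau/j},\quad
z_2=\varepsilon e^{\mathrm i\tau},\qquad 0\le\tau\le2\pi j,
\]
is arbitrarily close to $0$ for large $j$ and small $\varepsilon>0$,
and the integral of $a$ over it is $2\pi j\varepsilon^{j+1}\neq0$.
\end{proof}

\subsection{The largest observable transverse subsystem}
\label{sec:partial}

The following is an analogue of Marino's description of the largest
feedback linearizable subsystem~\cite{Mar86}.

\begin{corollary}
Suppose that, for $1\le k\le r$, the distribution $\D_k$ is regular at
$x_0$ and $T\gs+\D_k$ has constant rank on $\gs$ near $x_0$. Consider
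the smooth observable maps that vanish on $\gs$ near $x_0$ and have a
vector relative degree $(k_i)$ at $x_0$, the empty map included. The
largest value of $\sum k_i$ among them is
\[
\sum_{k=1}^r\bigl(m-\dim(Z_k\cap\dots\cap Z_r)\bigr).
\]
\end{corollary}

\begin{proof}
As in the proof of Theorem~\ref{thm:main}, we have
$\beta_k(F_k^\infty)=\ann Z_k$ for every $k$. For any such map,
$k_i\le r$ by Lemma~\ref{lem:chains}. The rows
$\beta_{k_i}((\dd\lambda_i)_{x_0})$ with $k_i\geq k$ are independent and
annihilate $Z_k\cap\dots\cap Z_r$. Summing over $k$ gives the upper
bound. The selection in the proof of Proposition~\ref{prop:selection},
carried out over all $k\le r$, attains it.
\end{proof}

\section{Conclusions}

Under (H1) and (H2), multi-input LTFLPI is decided by two conditions of
the kind known for one input, together with a rank condition that
couples chains of different lengths. Under (H1) alone, the same rank
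condition applied to smaller spaces of covectors decides solvability in
all finite differentiability classes. For analytic data these spaces
are determined by Taylor coefficients at the base point. We have not
obtained a general criterion for $C^\infty$ solvability where (H2)
fails. By Proposition~\ref{prop:composite}, it would have to decide the
composite function problem for arbitrary smooth germs. Checkable
conditions at singular points of the involutive closures also remain
to be found.

\end{document}
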